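\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DTA}{\Delta T_A}
\newcommand{\DTB}{\Delta T_B}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Optimal worst-case rates for Sylvester solvers\\ preconditioned by low-precision Schur factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision solvers for the Sylvester equation $AX+XB=C$ compute Schur forms in low precision and then correct the solution iteratively. Let $\delta$ bound the backward error of the Schur forms, and let $s$ and $t$, with $|s-t|<\delta$, be lower bounds on the separations of the original and of the triangular equation. The refinement scheme of Dmytryshyn, Fasi, Higham, and Liu converges if $\delta<t$. We determine how far this can be improved by methods that linearly combine, in exact arithmetic, products with the Sylvester operator and arbitrarily shifted triangular solves. If $s$, $t$, and $\delta$ are the sides of a triangle, then preconditioned GMRES converges at a rate given in closed form by the angles of that triangle. In the worst case over equations of all orders, no transpose-free method of this kind has a better rate. If $\delta\ge s+t$, then GMRES can stagnate completely for $mn-1$ steps on coefficients of coprime orders $m$ and $n$. If $\delta>s+t$, then all these transpose-free methods can need a number of steps proportional to $mn$ to halve the residual. When adjoints are allowed, the optimal rate is that of conjugate gradients on the normal equations of a system with condition number $(1+\delta/s)(1+\delta/t)$.
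\end{abstract}

\section{Introduction}

Given $A\in\C^{m\times m}$, $B\in\C^{n\times n}$, and $C\in\C^{m\times n}$, the Sylvester equation asks for a matrix $X$ such that
\begin{equation}\label{eq:sylv}
AX+XB=C.
\end{equation}
The standard dense solver, due to Bartels and Stewart~\cite{bast72}, spends most of its time on the Schur decompositions of $A$ and $B$. Dmytryshyn, Fasi, Higham, and Liu~\cite{dfhl25} compute these in a low precision with unit roundoff $u_\ell$, and they recover high accuracy by a stationary iteration that solves one triangular equation per step. Their iteration converges if the backward error $\delta$ of the decompositions is smaller than the separation $t$ of the computed triangular factors. Roughly speaking, this requires $u_\ell\kappa<1$, where $\kappa$ is the condition number of the Kronecker form of~\eqref{eq:sylv}.

For linear systems, the usual way around such a restriction is GMRES-IR, which uses the low-precision factors as a preconditioner~\cite{cahi17},~\cite{cahi18}. The same possibility is raised for~\eqref{eq:sylv} in~\cite[sect.~6]{dfhl25}, with the caveat that GMRES must converge quickly. The number of steps matters more here than for linear systems, because for $m=n$ ten steps cost as much as a direct solve in high precision. The analyses in~\cite{cahi17},~\cite{cahi18} bound the attainable accuracy and the condition number of the preconditioned matrix, and neither controls the number of GMRES steps.

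In this work we find the best worst-case rates that iterating with the low-precision factors can give. We consider methods that form linear combinations of products with the Sylvester operator and of triangular solves with arbitrary shifts, and we take all arithmetic after the Schur decompositions to be exact. Let $s$ be the separation of~\eqref{eq:sylv}. Suppose that $s$, $t$, and $\delta$ are the sides of a triangle, with opposite angles $\alpha$, $\beta$, and $\gamma$, respectively. We show that the optimal rate of a transpose-free method, over equations of all orders, is
\begin{equation}\label{eq:rho}
\varrho=\frac{\sin \nu\gamma}{\sin \nu(\alpha+\gamma)},\qquad \nu=\frac{\pi}{\pi+\gamma},
\end{equation}
and that GMRES attains it. When $\delta\ge s+t$, no transpose-free method has a rate that is independent of the order. If adjoints may be used, the optimal rate on both sides of this threshold is
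\begin{equation}\label{eq:q}
q=\frac{(1+\delta/s)(1+\delta/t)-1}{(1+\delta/s)(1+\delta/t)+1}.
\end{equation}
In both cases, our upper and lower bounds on the residual agree at every step up to an absolute constant.

The closest upper bounds that we know of are based on the field of values~\cite{ees83},~\cite{beck05},~\cite{bgt05}. In our setting they guarantee convergence only when $\gamma$ is acute. Crouzeix and Greenbaum~\cite{crgr19} obtain GMRES bounds from nonconvex spectral sets. We follow that approach, using a theorem of Badea, Beckermann, and Crouzeix~\cite{bbc09} together with Faber polynomials as in~\cite{beck05},~\cite{bgt05}. Transpose-free methods have also been studied recently under an angular gap assumption on the eigenvalues~\cite{cemmu26}.

Lower bounds for methods that only multiply by a matrix and its adjoint are classical~\cite{nemi92}, and Derezi\'nski, Epperly, and Meyer~\cite{dem26} prove them for randomized algorithms. Those results do not give the method a nearby matrix to invert. The stagnation of GMRES on a cyclic shift is also well known~\cite{nrt92}. Our lower bounds need two further constructions. One realizes a prescribed preconditioned matrix by triangular factors for which shifts are of no use. The other makes slow convergence last for a number of steps proportional to $mn$, although the coefficients have only $m+n$ eigenvalues.

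Section~\ref{sec:back} describes the equations and methods under study. Section~\ref{sec:gmres} bounds the GMRES residual, and Section~\ref{sec:lower} shows that \eqref{eq:rho} and~\eqref{eq:q} are optimal. Section~\ref{sec:order} treats equations of prescribed order. In Section~\ref{sec:cost} we apply the results to the cost model of~\cite{dfhl25}, and Section~\ref{sec:concl} lists some open questions. Each theorem is stated at the end of the argument that proves it.

\section{Background}\label{sec:back}

We equip $\C^{m\times n}$ with the Frobenius inner product. Unknowns, right-hand sides, and residuals are measured in the Frobenius norm, operators on $\C^{m\times n}$ in the induced norm, and coefficient matrices in the 2-norm. We write $\Pi_k$ for the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. Throughout, $k\ge1$.

\subsection{The perturbed triangular equation}

The algorithms of~\cite{dfhl25} reduce~\eqref{eq:sylv} to
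\begin{equation}\label{eq:pert}
(T_A+\DTA)Y+Y(T_B+\DTB)=C,
\end{equation}
where $T_A$ and $T_B$ are the computed upper triangular Schur factors, the perturbations are unstructured, and $C$ now denotes the transformed right-hand side. Put
\[
\cD Y=T_AY+YT_B,\qquad \cP Y=\DTA Y+Y\DTB,\qquad \cS=\cD+\cP .
\]
Then $\sigma_{\min}(\cD)=\sep_F(T_A,-T_B)$, and $\sigma_{\min}(\cS)=\sep_F(A,-B)$ if the reduction is unitary. For positive $s$, $t$, and $\delta$, let $\cE(s,t,\delta)$ be the class of equations~\eqref{eq:pert}, of any orders and with $C\ne0$, such that
\begin{equation}\label{eq:class}
\sigma_{\min}(\cS)\ge s,\qquad \sigma_{\min}(\cD)\ge t,\qquad \norm{\DTA}+\norm{\DTB}\le\delta .
\end{equation}
In practice $\delta\approx u_\ell(\norm A+\norm B)$. Since $\norm{\cP}\le\delta$, the two separations differ by at most $\delta$, and we assume throughout that
\begin{equation}\label{eq:weyl}
|s-t|<\delta .
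\end{equation}
The three numbers are then the sides of a triangle precisely when $\delta<s+t$.

The preconditioned operator $K=\cS\cD^{-1}$ satisfies $K-I=\cP\cD^{-1}$ and $I-K^{-1}=\cP\cS^{-1}$. Hence
\begin{equation}\label{eq:ab}
\norm{K-I}\le a:=\delta/t,\qquad \norm{K^{-1}-I}\le b:=\delta/s .
\end{equation}
In terms of $a$ and $b$, condition~\eqref{eq:weyl} reads
\begin{equation}\label{eq:weylab}
\frac{b}{1+b}<a,\qquad \frac{a}{1+a}<b .
\end{equation}

\subsection{Iterative methods}\label{sec:model}

Started from zero, the stationary iteration of~\cite[sect.~3]{dfhl25} has residual $(I-K)^kC$ after $k$ triangular solves, so its relative residual is at most $a^k$. By GMRES we mean GMRES with right preconditioner $\cD$ and zero initial guess. Its $k$th residual $R_k$ satisfies
\[
\norm{R_k}=\min_{p\in\Pi_k}\norm{p(K)C}.
\]
In exact arithmetic, damping, restarting, and GMRES-IR with $k$ inner steps in total all give residuals of the form $p(K)C$ with $p\in\Pi_k$, so they do no better.

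Our lower bounds allow much more. For a subspace $V\subseteq\C^{m\times n}$, let $\mathsf T(V)$ be the smallest subspace that contains $V$ and is invariant under $Y\mapsto T_AY$ and $Y\mapsto YT_B$. It is invariant under every shifted solve $(\cD-zI)^{-1}$, and under ADI sweeps with the triangular factors. Let $\mathsf A(V)$ be the smallest subspace that contains $V$ and is invariant under $Y\mapsto T_A^*Y$, $Y\mapsto YT_B^*$, and $\cS^*$. Starting from $V_0=\spn\{C\}$, define
\begin{equation}\label{eq:model}
U_k=\begin{cases}\mathsf T(V_{k-1})&\text{(transpose-free methods)},\\
\mathsf T(\mathsf A(V_{k-1}))&\text{(methods with adjoints)},\end{cases}
\qquad V_k=U_k+\cS U_k .
\end{equation}
After $k$ steps a method may return any $Y\in U_k$. A single step may thus contain any number of shifted solves, and the shifts and coefficients may be chosen with full knowledge of the equation. The stationary iteration, GMRES, and flexible GMRES with varying shifts are transpose-free methods in this sense. The conjugate gradient method on the normal equations (CGNR, equivalent to LSQR), with or without the right preconditioner $\cD$, is a method with adjoints. Each of these uses one step of~\eqref{eq:model} per iteration.

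The best residual that can be guaranteed after $k$ steps is
\begin{equation}\label{eq:ek}
\sup_{\cE(s,t,\delta)}\ \min_{Y\in U_k}\frac{\norm{C-\cS Y}}{\norm C}.
\end{equation}
We denote it by $\varepsilon_k$ for transpose-free methods and by $\varepsilon_k^*$ for methods with adjoints. Some restriction such as~\eqref{eq:model} is unavoidable, since an unrestricted algorithm could recompute the Schur forms in high precision.

\subsection{Polynomials of operators}

A disk of the Riemann sphere is a closed disk, a closed half-plane, or the complement of an open disk. It is spectral for $K$ if it contains the spectrum of $K$ and $\norm{f(K)}$ is at most the supremum of $|f|$ on the disk, for every rational function $f$ that is bounded there. By von Neumann's inequality, if $\psi$ is a M\"obius transformation and $\norm{\psi(K)}\le1$, then $\{z:|\psi(z)|\le1\}$ is spectral for $K$. The main theorem of~\cite{bbc09}, in the case of two disks, states that if $\Omega$ is the intersection of two disks of the Riemann sphere that are spectral for $K$, then
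\begin{equation}\label{eq:bbc}
\norm{f(K)}\le \bigl(2+2/\sqrt3\bigr)\sup_{\Omega}|f|
\end{equation}
for every rational function $f$ that is bounded on $\Omega$.

Now let $N$ be normal with eigenvalues $\lambda_i$, and fix $k$. There is a vector $c\neq0$ such that~\cite{grgu94},~\cite{joub94}
\begin{equation}\label{eq:normal}
\min_{p\in\Pi_k}\frac{\norm{p(N)c}}{\norm c}\ge\mu:=\min_{p\in\Pi_k}\max_i|p(\lambda_i)| .
\end{equation}
Indeed, if $\mu>0$, the Hahn--Banach theorem gives weights with $\sum_i|w_i|=1/\mu$ and $\sum_iw_ip(\lambda_i)=p(0)$ for all $p$ of degree at most $k$. Let $c$ have components $|w_i|^{1/2}$ in an orthonormal eigenbasis. For $p\in\Pi_k$, the Cauchy--Schwarz inequality gives $1\le\norm c\,\norm{p(N)c}=\mu^{-1}\norm{p(N)c}/\norm c$.

\section{Convergence of Schur-preconditioned GMRES}\label{sec:gmres}

In this section we assume that $\delta<s+t$. By~\eqref{eq:ab}, the disks $\{|z-1|\le a\}$ and $\{|1/z-1|\le b\}$ are spectral for $K$. Therefore~\eqref{eq:bbc} holds for the compact set
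\begin{equation}\label{eq:omega}
\Omega=\{z\in\C: |z-1|\le a,\ |z-1|\le b|z|\},
\end{equation}
which does not contain the origin. For small $\delta$ this set is a lens around $1$. As $\delta$ grows it becomes a crescent, whose tips meet on the negative real axis when $\delta=s+t$.

\subsection{The exterior conformal map}

Let $\zeta=(s/t)e^{\iu\gamma}$. The triangle with vertices $0$, $1$, $\zeta$ has sides $1$, $s/t$, $\delta/t$, and its angles at these vertices are $\gamma$, $\alpha$, $\beta$, respectively. Since $|\zeta-1|=a=b|\zeta|$, the boundaries of both disks pass through $\zeta$ and $\bar\zeta$. The map
\[
w(z)=\frac{z-\zeta}{z-\bar\zeta}
\]
therefore takes both disks to half-planes bounded by lines through the origin, and it takes $\Omega$ to a sector. For real $x$ we have $w(x)=e^{2\iu\arg(\zeta-x)}$, and $\arg(\zeta-x)$ increases from $0$ to $\pi$ as $x$ increases from $-\infty$ to $\infty$. The sector is thus determined by the real points of $\Omega$.

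A point $x<0$ of $\Omega$ would satisfy $1/a\le1/(1+|x|)$ and $1/b\le|x|/(1+|x|)$. Adding these gives $s+t\le\delta$, which we have excluded. For $x>0$ we use~\eqref{eq:weylab}, and we find that
\[
\Omega\cap\mathbb R=[x_-,x_+],\qquad x_-=\frac1{1+b},\qquad x_+=1+a .
\]
The point $x_-$ divides $[0,1]$ in the ratio $s:\delta=|\zeta|:|\zeta-1|$. It is therefore the foot of the angle bisector at $\zeta$, and $\arg(\zeta-x_-)=\gamma+\beta/2$. The triangle with vertices $1$, $x_+$, $\zeta$ is isosceles with angle $\pi-\alpha$ at $1$, so $\arg(\zeta-x_+)=\pi-\alpha/2$.

It follows that $w(\Omega)$ is the sector $2\gamma+\beta\le\arg w\le2\pi-\alpha$, whose opening is $\pi-\gamma>0$. In particular, $\Omega$ is the closure of a Jordan domain. Its complement in the Riemann sphere is mapped onto
\[
-\alpha<\arg w<2\gamma+\beta,
\]
a sector of opening $\pi+\gamma$, in which $w(\infty)=1$ and $w(0)=e^{2\iu\gamma}$. The function $v=(e^{\iu\alpha}w)^\nu$, with $\nu$ as in~\eqref{eq:rho}, maps this sector onto the upper half-plane. It sends $z=\infty$ to $e^{\iu\nu\alpha}$ and $z=0$ to $e^{\iu\nu(\alpha+2\gamma)}$. Hence
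\[
\Phi(z)=\frac{v(z)-e^{-\iu\nu\alpha}}{v(z)-e^{\iu\nu\alpha}}
\]
maps the exterior of $\Omega$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. It extends continuously to $\partial\Omega$, and
\begin{equation}\label{eq:phi0}
|\Phi(0)|=\frac{\sin\nu(\alpha+\gamma)}{\sin\nu\gamma}=\frac1\varrho>1 .
\end{equation}

\subsection{A bound on the residual}

Let $F_k$ be the $k$th Faber polynomial of $\Omega$, that is, the polynomial part of $\Phi^k$ at infinity. For $z$ in the interior of $\Omega$, Cauchy's theorem gives
\[
F_k(z)=\frac1{2\pi\iu}\int_{\partial\Omega}\Phi(\xi)^k\frac{d\xi}{\xi-z},\qquad
0=\frac1{2\pi\iu}\int_{\partial\Omega}\Phi(\xi)^{-k}\frac{d\xi}{\xi-z}.
\]
Since $|\Phi|=1$ on $\partial\Omega$, adding the conjugate of the second identity to the first yields the classical representation
\[
F_k(z)=\frac1\pi\int_{\partial\Omega}\Phi(\xi)^k\,d\arg(\xi-z).
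\]
The boundary consists of two arcs, each on a circle or line that misses $z$. The variation of $\arg(\xi-z)$ along each is at most $2\pi$, so $|F_k|\le4$ on $\Omega$.

The function $F_k-\Phi^k$ is analytic outside $\Omega$, vanishes at infinity, and has modulus at most $5$ on $\partial\Omega$. By the maximum principle and~\eqref{eq:phi0}, we have $|F_k(0)|\ge\varrho^{-k}-5$. If $\varrho^{-k}\ge18$, we apply~\eqref{eq:bbc} to $F_k/F_k(0)\in\Pi_k$ and use $4(2+2/\sqrt3)<13$ to obtain
\[
\frac{\norm{R_k}}{\norm C}\le\frac{13}{\varrho^{-k}-5}\le18\varrho^k .
\]
If $\varrho^{-k}<18$, the final bound follows from $\norm{R_k}\le\norm C$. This proves our first result.

\begin{theorem}\label{thm:upper}
Let $|s-t|<\delta<s+t$, and let $\varrho$ be given by~\eqref{eq:rho}. Then $\varrho<1$, and for every equation in $\cE(s,t,\delta)$ the GMRES residuals satisfy $\norm{R_k}\le18\varrho^k\norm C$.
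\end{theorem}

The bound holds for every right-hand side, so restarted GMRES halves the residual in each cycle once the restart length is at least $\log36/\log(1/\varrho)$. The proof uses only~\eqref{eq:ab}. It therefore applies also to a general linear system preconditioned by an approximate factorization.

For comparison with bounds based on the field of values, note that for $Z=\cD Y$,
\[
2\operatorname{Re}\langle KZ,Z\rangle=\norm{\cS Y}^2+\norm{\cD Y}^2-\norm{\cP Y}^2\ge(s^2+t^2-\delta^2)\norm Y^2 .
\]
This keeps the origin out of the field of values of $K$ if $\gamma<\pi/2$. For $\gamma\ge\pi/2$ the origin lies in the convex hull of $\Omega$.

\section{Lower bounds for shifted and flexible methods}\label{sec:lower}

The triangular factors offer more than the single preconditioner $\cD$, since a shifted solve costs no more than an unshifted one. We now show that this freedom is of no help in the worst case.

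\subsection{Triangular factors with a quadratic minimal polynomial}\label{sec:gadget}

Let $N\in\C^{\ell\times\ell}$, and let $H_0\subseteq\dots\subseteq H_k$ be subspaces of $\C^\ell$ and $c$ a vector such that
\begin{equation}\label{eq:chain}
0\ne c\in H_0,\qquad NH_j\subseteq H_{j+1}\quad(0\le j<k).
\end{equation}
When we consider methods with adjoints, we also require
\begin{equation}\label{eq:chainadj}
N^*H_j\subseteq H_j\quad(0\le j<k).
\end{equation}
Take $m=2\ell$, $n=1$, and $T_B=\DTB=0$. Any larger $n$ is obtained by padding $C$ with zero columns. Partition $T_A$ and $T_A+\DTA$ into four $\ell\times\ell$ blocks. Suppose that in both matrices the $(1,2)$ block is a linear combination of $I$ and $N$, and that the other blocks are multiples of $I$. The $(2,1)$ block of $T_A$ is zero.

The space $H_{j+1}\oplus H_j$ is then invariant under $T_A$, and $\cS$ maps it into $H_{j+1}\oplus H_{j+1}$. Under~\eqref{eq:chainadj}, the space $H_j\oplus H_j$ is invariant under $T_A^*$ and $\cS^*$. If $C\in H_0\oplus H_0$, induction in~\eqref{eq:model} gives $V_j\subseteq H_j\oplus H_j$ for $j\le k$, and
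\begin{equation}\label{eq:Uk}
U_k\subseteq H_k\oplus H_{k-1}.
\end{equation}

Now assume that $N$ is nonsingular and satisfies~\eqref{eq:ab} strictly:
\begin{equation}\label{eq:strict}
\norm{N-I}<a,\qquad\norm{N^{-1}-I}<b .
\end{equation}
For $d>0$, set
\begin{equation}\label{eq:gadget}
T_A=\begin{bmatrix}dI&d^2\delta^{-1}(I-N)\\0&dI\end{bmatrix},\qquad
\DTA=\begin{bmatrix}0&0\\\delta I&0\end{bmatrix},\qquad
C=\begin{bmatrix}0\\c\end{bmatrix}.
\end{equation}
The matrix $T_A$ is upper triangular for every $N$, and $\norm{\DTA}=\delta$. Multiplying out confirms that
\[
\cD^{-1}=\begin{bmatrix}d^{-1}I&\delta^{-1}(N-I)\\0&d^{-1}I\end{bmatrix},\qquad
\cS^{-1}=\begin{bmatrix}d^{-1}N^{-1}&\delta^{-1}(I-N^{-1})\\-\delta d^{-2}N^{-1}&d^{-1}N^{-1}\end{bmatrix}.
\]
As $d\to\infty$, the norms of these matrices tend to $\norm{N-I}/\delta<1/t$ and $\norm{N^{-1}-I}/\delta<1/s$. Thus the equation belongs to $\cE(s,t,\delta)$ for all large $d$.

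Let $Y\in U_k$ have blocks $y_1$ and $y_2$, so that $y_2\in H_{k-1}$ by~\eqref{eq:Uk}. The blocks of the residual $C-\cS Y$ are
\[
r_1=-dy_1-d^2\delta^{-1}(I-N)y_2,\qquad r_2=c-\delta y_1-dy_2,
\]
and they satisfy $r_2-(\delta/d)r_1=c-dNy_2$. Hence
\[
(1+\delta^2/d^2)^{1/2}\,\norm{C-\cS Y}\ge\dist(c,NH_{k-1}).
\]
Letting $d\to\infty$, we conclude that \eqref{eq:chain} and~\eqref{eq:strict} imply
\begin{equation}\label{eq:transfer}
\varepsilon_k\ge\frac{\dist(c,NH_{k-1})}{\norm c}.
\end{equation}
If \eqref{eq:chainadj} holds as well, the same bound is valid for $\varepsilon_k^*$.

Here we have used the fact that~\eqref{eq:class} does not bound the norms of the coefficients. The limit $d\to\infty$ sends the relative backward error to zero while $\delta/s$ and $\delta/t$ stay fixed. The examples in Sections~\ref{sec:cliff} and~\ref{sec:order} do not need this limit.

\subsection{Transpose-free methods}

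Let $\delta<s+t$. Choose finite sets $\Lambda_1\subset\Lambda_2\subset\cdots$ in the interior of $\Omega$, each with more than $k$ points, whose union is dense in $\Omega$. Let $p_i\in\Pi_k$ attain $\mu_i=\min_{p\in\Pi_k}\max_{\Lambda_i}|p|$. The numbers $\mu_i$ are nondecreasing and at most $1$. The $p_i$ are bounded on $\Lambda_1$, so a subsequence converges to some $p\in\Pi_k$, and $\max_\Omega|p|\le\lim_i\mu_i$. The maximum principle for $p/\Phi^k$ in the exterior of $\Omega$ gives
\[
\varrho^k=\frac{|p(0)|}{|\Phi(0)|^{k}}\le\max_\Omega|p|\le\lim_{i\to\infty}\mu_i .
\]

The diagonal matrix $N$ with spectrum $\Lambda_i$ satisfies~\eqref{eq:strict}. Take $c$ from~\eqref{eq:normal} and $H_j=\spn\{c,Nc,\dots,N^jc\}$. Then~\eqref{eq:transfer} gives $\varepsilon_k\ge\mu_i$, and so $\varepsilon_k\ge\varrho^k$.

Finally, $\varepsilon_k$ is nondecreasing in $\delta$ and at most $1$. As $\delta\uparrow s+t$ we have $\gamma\to\pi$ and $\alpha\to0$, so that $\varrho\to1$. Together with Theorem~\ref{thm:upper}, this gives the following result.

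\begin{theorem}\label{thm:tf}
Let $|s-t|<\delta$. The optimal worst-case residual~\eqref{eq:ek} of the transpose-free methods~\eqref{eq:model} satisfies, for every $k$,
\[
\varrho^k\le \varepsilon_k\le18\varrho^k\quad\text{if }\delta<s+t,
\qquad\qquad
\varepsilon_k=1\quad\text{if }\delta\ge s+t .
\]
\end{theorem}

For GMRES itself, the rate is no better when the coefficients and their perturbations are real symmetric. For $z=x+\iu y\in\Omega$ and $\tau=\max(t,s/|z|)$, the blocks
\[
T_A=\tau\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
T_A+\DTA=\tau\begin{bmatrix}x&y\\y&-x\end{bmatrix},
\]
with $T_B=\DTB=0$, satisfy~\eqref{eq:class}. They give a normal $K$ with eigenvalues $z$ and $\bar z$. It suffices to take their direct sum over $z\in\Lambda_i$ and apply~\eqref{eq:normal}.

\subsection{Methods with adjoints}

By~\eqref{eq:ab}, the condition number of $K$ is at most $(1+a)(1+b)$. The standard Chebyshev bound for CGNR~\cite{nrt92} therefore gives $\varepsilon_k^*\le2q^k$, with $q$ as in~\eqref{eq:q}.

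For the lower bound we use a banded matrix, as is customary in such arguments. Given $0<x<y$ and $J\ge1$, let $Z$ be the lower shift matrix of order $\ell=J+k$, and put
\begin{equation}\label{eq:bidiag}
N=\frac{x+y}2\,(I-\theta Z),\qquad\theta=\frac{y-x}{y+x},\qquad H_j=\spn\{e_1,\dots,e_{J+j}\}.
\end{equation}
Let $h$ be the vector with entries $h_i=\theta^{-i}$, and let $c$ be its orthogonal projection onto $H_0$. Conditions \eqref{eq:chain} and~\eqref{eq:chainadj} hold, and $h^*Ne_i=0$ for $i<J+k$. Thus $h$ is orthogonal to $NH_{k-1}$, and
\begin{equation}\label{eq:dist}
\frac{\dist(c,NH_{k-1})}{\norm c}\ge\frac{\norm c}{\norm h}
=\Bigl(\frac{\theta^{-2J}-1}{\theta^{-2J-2k}-1}\Bigr)^{1/2}\ge\theta^k\,(1-\theta^{2J})^{1/2}.
\end{equation}

Take $x$ slightly larger than $1/(1+b)$ and $y$ slightly smaller than $1+a$. Since $\norm Z\le1$, the disk with diameter $[x,y]$ is spectral for $N$. The map $z\mapsto1/z$ takes it onto the disk with diameter $[1/y,1/x]$. In view of~\eqref{eq:weylab},
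\[
\norm{N-I}\le\max(1-x,\ y-1)<a,\qquad\norm{N^{-1}-I}\le\max(1-1/y,\ 1/x-1)<b .
\]
We can therefore insert~\eqref{eq:dist} in~\eqref{eq:transfer}. Letting $J\to\infty$, and then $x\to1/(1+b)$ and $y\to1+a$, we obtain $\varepsilon_k^*\ge q^k$.

\begin{theorem}\label{thm:adj}
Let $|s-t|<\delta$. The optimal worst-case residual~\eqref{eq:ek} of the methods with adjoints~\eqref{eq:model} satisfies $q^k\le \varepsilon_k^*\le2q^k$ for every $k$. Preconditioned CGNR achieves the upper bound.
\end{theorem}

Adjoints thus remove the threshold. When $\delta$ is much larger than $s$ and $t$, however, each reduction of the residual by a factor $e$ takes about $\delta^2/(2st)$ steps in the worst case. For $s\approx t$ this is of order $(u_\ell\kappa)^2$.

\subsection{Triangular factors of unknown separation}\label{sec:cliff}

Before the decompositions are computed, the only general lower bound on $\sigma_{\min}(\cD)$ is $s-\delta$. Suppose that $s=1/\kappa<1$ and $\delta>s$. Take $N$ and $c$ from~\eqref{eq:bidiag} with $x=s$ and $y=1$, and set
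\[
T_A=\begin{bmatrix}(\delta-s)I&N\\0&(\delta-s)I\end{bmatrix},\qquad
T_A+\DTA=\begin{bmatrix}0&N\\sI&0\end{bmatrix},\qquad
C=\begin{bmatrix}c\\0\end{bmatrix},
\]
with $T_B=\DTB=0$. The singular values of $N$, and hence those of $\cS$, lie in $[s,1]$. Moreover, $\cD$ is nonsingular and $\norm{\DTA}\le(\delta-s)+s=\delta$. The inclusion~\eqref{eq:Uk} applies, and the first block of the residual is $c-Ny_2$ with $y_2\in H_{k-1}$. Letting $J\to\infty$ in~\eqref{eq:dist} gives the lower bound in the next theorem. The upper bound is again the Chebyshev bound.

\begin{theorem}\label{thm:cliff}
Let $\kappa>1$ and $\delta\kappa>1$. Consider the equations~\eqref{eq:pert} of all orders with $\norm\cS\le1$, $\norm{\cS^{-1}}\le\kappa$, $\norm{\DTA}+\norm{\DTB}\le\delta$, and $\cD$ nonsingular. Over this class, the optimal worst-case relative residual after $k$ steps of a method with adjoints lies between $\theta^k$ and $2\theta^k$, where $\theta=(\kappa-1)/(\kappa+1)$. CGNR without a preconditioner achieves the upper bound.
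\end{theorem}

For $\delta\kappa\le1/3$, the stationary iteration at least halves the residual at each step. For $\delta\kappa>1$, Theorem~\ref{thm:cliff} says that the Schur factors do not improve the worst-case rate at all.

\section{Equations of prescribed order}\label{sec:order}

GMRES terminates after at most $mn$ steps. Since $\cS$ is built from matrices of orders $m$ and $n$, one might expect superlinear convergence to set in after about $m+n$ steps. We show that this need not happen.

\subsection{Complete stagnation at the threshold}

Let $m$ and $n$ be coprime, let $\omega_m=e^{2\pi\iu/m}$ and $\omega_n=e^{2\pi\iu/n}$, and take
\[
T_A=0,\qquad\DTA=s\diag(\omega_m^i)_{i=1}^m,\qquad T_B=t\diag(\omega_n^j)_{j=1}^n,\qquad\DTB=-T_B .
\]
The operators $\cS$ and $\cD$ multiply the $(i,j)$ entry by $s\omega_m^i$ and $t\omega_n^j$, respectively, so~\eqref{eq:class} holds for $\delta\ge s+t$. The operator $K$ multiplies this entry by $(s/t)\omega_m^i\omega_n^{-j}$, and the numbers $\omega_m^i\omega_n^{-j}$ run through all the $mn$th roots of unity. If $C$ is the matrix of ones, then $K^jC$ is orthogonal to $C$ for $1\le j<mn$.

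\begin{theorem}\label{thm:stag}
If $\delta\ge s+t$ and $m$ and $n$ are coprime, then $\cE(s,t,\delta)$ contains an equation with diagonal coefficients of orders $m$ and $n$ on which the GMRES residual is $R_k=C$ for all $k\le mn-1$.
\end{theorem}

On this equation, GMRES with any restart length below $mn$ never leaves the initial guess. To put the example on its natural scale, let $s=t=u_\ell\le1/2$. Append a diagonal entry $1$ to $T_A$ and $T_B$, and border the perturbations and $C$ with zeros. The iteration is unchanged. Each coefficient now has relative backward error exactly $u_\ell$, and the Kronecker matrix has condition number $2/u_\ell$, which is $4096$ for TensorFloat-32.

Theorem~\ref{thm:stag} concerns only GMRES, and it says nothing below the threshold. To go further we fill a two-dimensional neighborhood of a curve with eigenvalues.

\subsection{A sampling inequality}

Let $\Gamma$ be a Jordan curve, and let $\Phi_\Gamma$ be its exterior conformal map. Put $g=\log|\Phi_\Gamma|$ outside $\Gamma$ and $g=0$ elsewhere. Let $O$ be a neighborhood of $\Gamma$. We claim that there is a constant $c_0>0$, depending only on $\Gamma$ and $O$, with the following property. If every point of $O$ is within distance $h$ of a finite set $\Lambda$, and $kh^2\le c_0$, then
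\begin{equation}\label{eq:sample}
\max_\Lambda|p|\ge\tfrac12e^{-kg(0)}\qquad\text{for all }p\in\Pi_k .
\end{equation}
The proof rests on the fact that suitably weighted polynomials vary slowly at the scale $k^{-1/2}$. This idea comes from weighted potential theory; see, for example,~\cite{amor12}.

Choose $\epsilon>0$ so small that the collar $G=\{\epsilon\le g\le2\epsilon\}$ lies in $O$. Let $\chi$ be a smooth function with $\chi=0$ on $[0,\epsilon]$, with $0\le\chi'\le1$, and with $\chi'=1$ on $[2\epsilon,\infty)$. Then $\phi=\chi\circ g$ is smooth on $\C$, has bounded second derivatives, and satisfies $0\le\phi\le g$.

In the region enclosed by $G$, the function $|p|e^{-k\phi}$ equals $|p|$. In the region outside $G$ it is a constant multiple of $|p/\Phi_\Gamma^k|$, and $p/\Phi_\Gamma^k$ is analytic there, including at infinity. By the maximum principle, $|p|e^{-k\phi}$ attains its supremum $M$ over $\C$ at some $z_0\in G$. Evaluating at the origin shows that $M\ge e^{-kg(0)}$.

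By Taylor's theorem there is a complex affine function $\psi$ such that
\[
|\phi(z)-\operatorname{Re}\psi(z)|\le L|z-z_0|^2\qquad(z\in\C),
\]
where $L>0$ depends only on $\phi$. The entire function $f=pe^{-k\psi}$ satisfies $|f(z_0)|=M$, and $|f|\le eM$ on the disk of radius $r=(kL)^{-1/2}$ about $z_0$. On that disk, Schwarz's lemma gives $|f(z)-f(z_0)|\le4M|z-z_0|/r$. If $kh^2\le c_0:=1/(100L)$, then some $\lambda\in\Lambda$ has $|\lambda-z_0|\le r/10$, and
\[
|p(\lambda)|\ge|p(\lambda)|e^{-k\phi(\lambda)}\ge e^{-1/100}|f(\lambda)|\ge0.6\,e^{-1/100}M>M/2 .
\]
This proves~\eqref{eq:sample}.

\subsection{Slow convergence for a number of steps proportional to $mn$}

Suppose that $\tau$ is a continuous real function defined near $\Gamma$, that $\tau\ge t$, and that
\begin{equation}\label{eq:tau}
\tau(z)|z|>s,\qquad\tau(z)|z-1|<\delta\qquad(z\in\Gamma).
\end{equation}
By compactness, there are constants $\eta>0$ and $\tau_*$ and a neighborhood $O$ of $\Gamma$, contained in a square of side $W$, such that
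\[
t\le\tau(z)\le\tau_*,\qquad\tau(z)|z|\ge s+\eta,\qquad\tau(z)|z-1|\le\delta-\eta\qquad(z\in O).
\]
Cut the square into $\lfloor\sqrt m\rfloor^2$ equal cells, and pick a point of $O$ in each cell that meets $O$. Repeating points if necessary, we obtain $z_1,\dots,z_m\in O$ such that every point of $O$ is within $h_1=3W/\sqrt m$ of some $z_i$. In the same way, choose $f_1,\dots,f_n$ in the disk $|f|\le\tau_*h_1$ such that every point of this disk is within $6\tau_*h_1/\sqrt n$ of some $f_j$. With $\tau_i=\tau(z_i)$, set
\begin{equation}\label{eq:sumset}
T_A=\diag(\tau_i),\qquad T_A+\DTA=\diag(\tau_iz_i),\qquad T_B=0,\qquad\DTB=\diag(f_j).
\end{equation}
If $m$ is large enough that $\tau_*h_1\le\eta$, these coefficients satisfy~\eqref{eq:class}.

The operator $K$ is diagonal with eigenvalues $z_i+f_j/\tau_i$. Given $z\in O$, choose $i$ with $|z-z_i|\le h_1$, and then $j$ with $|\tau_i(z-z_i)-f_j|\le6\tau_*h_1/\sqrt n$. This shows that $z$ is within
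\[
h=\frac{18W\tau_*}{t\sqrt{mn}}
\]
of an eigenvalue. The condition $kh^2\le c_0$ therefore takes the form $k\le c_1mn$, with $c_1>0$ independent of $m$ and $n$. For each such $k$, \eqref{eq:sample} and~\eqref{eq:normal} provide a right-hand side with
\begin{equation}\label{eq:long}
\norm{R_k}\ge\tfrac12e^{-kg(0)}\norm C .
\end{equation}

We apply this twice. First let $\delta<s+t$ and $0<\varrho'<\varrho$. By continuity of~\eqref{eq:rho}, there is a $\delta'$ with $|s-t|<\delta'<\delta$ whose rate is at least $\varrho'$. Let $\Gamma$ be the boundary of the set~\eqref{eq:omega} for the parameters $(s,t,\delta')$. On $\Gamma$ we have $\max(t,s/|z|)\,|z-1|\le\delta'$, so
\[
\tau(z)=(\delta/\delta')^{1/2}\max(t,s/|z|)
\]
satisfies~\eqref{eq:tau}. By~\eqref{eq:phi0}, $e^{-g(0)}\ge\varrho'$.

Next let $\delta>s+t$. Take $\tau\equiv t$ and $\Gamma=\{|z|=r\}$ with $s<tr<\delta-t$. Then~\eqref{eq:tau} holds and $g(0)=0$. In this case $T_A=tI$ and $T_B=0$, so the transpose-free space $U_k$ is just $\spn\{C,KC,\dots,K^{k-1}C\}$. Thus~\eqref{eq:long} bounds the residual of every transpose-free method.

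\begin{theorem}\label{thm:long}
\leavevmode
\begin{enumerate}
\item[(a)] Let $|s-t|<\delta<s+t$ and $0<\varrho'<\varrho$. There are constants $m_0$ and $c_1>0$, depending only on $s$, $t$, $\delta$, and $\varrho'$, such that for all $m\ge m_0$, $n\ge1$, and $k\le c_1mn$, some equation in $\cE(s,t,\delta)$ with diagonal coefficients of orders $m$ and $n$ has GMRES residual $\norm{R_k}\ge\frac12(\varrho')^k\norm C$.
\item[(b)] Let $\delta>s+t$. There are constants $m_0$ and $c_1>0$, depending only on $s$, $t$, and $\delta$, such that for all $m\ge m_0$, $n\ge1$, and $k\le c_1mn$, some equation in $\cE(s,t,\delta)$ with diagonal coefficients of orders $m$ and $n$ has $\norm{C-\cS Y}\ge\frac12\norm C$ for every $Y$ in the transpose-free space $U_k$.
\end{enumerate}
\end{theorem}

The behavior in part (b) can be caused merely by converting the data to low precision. Take $s=t=u_\ell/4$ and $\delta=3u_\ell/5$. The entries of the two perturbed coefficients in~\eqref{eq:sumset} then have modulus less than $u_\ell$. Add $\frac32(1+\iu)I$ to the first and subtract it from the second, which leaves $\cS$ unchanged. Rounding to nearest turns the resulting matrices into $\pm\frac32(1+\iu)I$, and these are their own Schur factors. The triangular equation is singular, as happens for one of the test problems in~\cite[sect.~7.1]{dfhl25}. Shifting restores nonsingularity, but the spaces $U_k$ are the same as before, so the lower bound still applies.

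\section{Consequences for the flop-based model}\label{sec:cost}

Table~\ref{tab:rates} compares the rates when $s=t$. In this case~\eqref{eq:rho} reduces to
\[
\varrho=\sin\frac{\pi\gamma}{\pi+\gamma},\qquad\gamma=2\arcsin\frac{\delta}{2s},
\]
and GMRES exactly doubles the range of backward errors covered by the condition $\delta<t$. This amounts to one bit of the low precision.

\begin{table}[ht]
\centering
\caption{Convergence factors per step for $s=t$. The first row is the factor $a$ guaranteed by the condition in~\cite{dfhl25}, with a dash where that condition fails. The other two rows are the optimal factors of Theorems~\ref{thm:tf} and~\ref{thm:adj}.}
\label{tab:rates}
\medskip
\begin{tabular}{lcccccc}
\toprule
$\delta/s$ & $0.1$ & $0.5$ & $1$ & $\sqrt2$ & $2$ & $10$\\
\midrule
Stationary iteration & 0.100 & 0.500 & -- & -- & -- & --\\
Transpose-free (GMRES) & 0.097 & 0.422 & 0.707 & 0.866 & 1 & 1\\
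With adjoints (CGNR) & 0.095 & 0.385 & 0.600 & 0.707 & 0.800 & 0.984\\
\bottomrule
\end{tabular}
\end{table}

The gain is much smaller when only a few steps can be afforded. By~\eqref{eq:weylab} we have $(1+a)(1+b)>1+2a$, and hence $q>a/(1+a)$. Suppose that a relative residual of $\sigma^k$, with $\sigma<1$, must be guaranteed on $\cE(s,t,\delta)$ after $k$ steps. The stationary iteration achieves this if $\delta\le\sigma t$. By Theorem~\ref{thm:adj}, no method of the form~\eqref{eq:model} achieves it unless
\[
\delta<\frac{\sigma t}{1-\sigma}.
\]
According to~\cite[sect.~5]{dfhl25}, for $m=n$ mixed precision can be cheaper than the Bartels--Stewart algorithm only if at most seven refinement steps follow the initial solve. For $k=8$ and a target of $10^{-12}$ we have $\sigma=10^{-3/2}$. Within this number of steps, Krylov acceleration, shifts, and adjoints together enlarge the admissible backward error by less than $3.3\%$.

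At the other extreme, a step with dense matrices costs at least $3mn(m+n)$ flops in the same model. For $m=n$, the equations of Theorem~\ref{thm:long}(b) then force a transpose-free method to spend at least a constant multiple of $n^5$ flops, against $60n^3$ for the direct solver.

\section{Conclusions}\label{sec:concl}

We have determined, up to absolute constants, the best worst-case residual that the methods~\eqref{eq:model} can obtain from inexact Schur factors in exact arithmetic. Without adjoints, the condition $\delta<t$ of~\cite{dfhl25} can be relaxed to $\delta<s+t$ and no further if the rate is to be independent of the order, and GMRES has the optimal rate. With adjoints, CGNR has the optimal rate. For the step counts at which mixed precision pays off when $m=n$, the guarantee of the stationary iteration is already within a few percent of the best possible.

These are worst-case statements, and GMRES can be much faster on a particular equation. We do not know the corresponding rates for the backward errors that the QR algorithm typically produces, and we have not analyzed rounding errors within GMRES.

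It is also open whether a useful preconditioner exists outside~\eqref{eq:model}. The operator $\mathcal W=(\cD^*\cD+\delta^2I)^{1/2}$ satisfies $\norm{\cS Y}\le\sqrt2\,\norm{\mathcal WY}$ and $\norm{\mathcal WY}\le(1+2b)\norm{\cS Y}$, so it would give CGNR a rate independent of $t$. For a linear system, an equivalent preconditioner comes from one QR factorization. In our setting $\cD^*\cD+\delta^2I$ is in general not a Sylvester operator, and we know of no way to invert it in $O(m^3+n^3)$ operations.

\end{document}
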